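\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nsd}{N^{\mathrm{sd}}_{\epsilon,\eta}}
\newcommand{\opnorm}[1]{\|{#1}\|_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\|{#1}\|_{\mathrm{F}}}
\newcommand{\inner}[2]{\langle{#1,#2}\rangle}

\begin{document}
\allowdisplaybreaks
\title[Components with a spectral gap]{A sharp threshold for decomposing a measure into components with a spectral gap}
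\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measure that fails a test for being a single distribution should split into components that pass it. We determine how many components are needed when the test is a spectral gap $\lambda_{2}\leq\gamma\lambda_{1}$ for the 4th moment operator of Boedihardjo, Kileel and Tombs. For fixed $0<\gamma<1$, the worst case over probability measures on $\R^{d}$ with finite 4th moments is $d^{(1-\gamma)/(2\gamma)}$, up to logarithmic factors. The $L^{p}$-$L^{2}$ equivalence assumption, with $p\geq4$, has an all-or-nothing effect. If $\gamma\geq\frac{1}{p-1}$, the number of components is bounded independently of $d$. If $\gamma<\frac{1}{p-1}$ and the equivalence constant is large enough in terms of $p$ and $\gamma$, the exponent of $d$ is the same as without the assumption, even for Gaussian mixtures. For components satisfying the single distribution hypothesis itself, with a small remainder allowed, we prove a similar transition from bounded to polynomial growth and locate its threshold within a factor of $\sqrt{3}$.
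\end{abstract}
\maketitle

\section{Introduction}
\subsection{Formulating the decomposition problem}
Fix $d\geq2$. We write $\mathcal{P}_{p}(\R^{d})$ for the probability measures on $\R^{d}$ with finite $p$th moments, and $\mathcal{H}$ for the space of real symmetric $d\times d$ matrices with the inner product $\inner{A}{B}=\mathrm{Tr}(AB)$. Boedihardjo, Kileel and Tombs \cite{BKT} attach three objects to $\mu\in\mathcal{P}_{4}(\R^{d})$. Two of them are the second order statistics matrix and the 4th moment operator on $\mathcal{H}$,
\[B_{\mu}=\int xx^{T}\,d\mu(x),\qquad T_{\mu}(A)=\int\inner{A}{xx^{T}}\,xx^{T}\,d\mu(x).\]
The third is the second order separation parameter
\[s(\mu)=\frac12\sup_{\mu=\frac12\mu_{1}+\frac12\mu_{2}}\fnorm{B_{\mu_{1}}-B_{\mu_{2}}}.\]
In their terminology, $\mu$ satisfies the \emph{single distribution hypothesis} at threshold $\epsilon$ if $s(\mu)\leq\epsilon\fnorm{B_{\mu}}$. They work under the $L^{p}$-$L^{2}$ equivalence assumption
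\begin{equation}\label{lpl2}
\left(\int|\inner{x}{v}|^{p}\,d\mu(x)\right)^{1/p}\leq\beta\left(\int\inner{x}{v}^{2}\,d\mu(x)\right)^{1/2},\qquad v\in\R^{d}.
\end{equation}
For $p=8$, they prove that $s(\mu)/\fnorm{B_{\mu}}$ is small exactly when both $\lambda_{2}(T_{\mu})/\lambda_{1}(T_{\mu})$ and $1-\fnorm{B_{\mu}}^{2}/\lambda_{1}(T_{\mu})$ are small. They compare this with the fact that the spectral gap of a graph detects connectedness.

Every graph is the union of its connected components. This suggests asking whether every measure is a mixture of a few single distributions. We count components in two ways, according to whether they are required to have a spectral gap or to satisfy the hypothesis itself.

\begin{definition}
Let $\mu\in\mathcal{P}_{4}(\R^{d})$ and $0<\gamma,\epsilon,\eta<1$. Below, the $w_{i}$ are positive numbers and the $\mu_{i}$ are probability measures.
\begin{enumerate}[(1)]
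\item $N_{\gamma}(\mu)$ is the least $N$ for which we can write $\mu=\sum_{i=1}^{N}w_{i}\mu_{i}$ with
\[\lambda_{2}(T_{\mu_{i}})\leq\gamma\,\lambda_{1}(T_{\mu_{i}})\quad\text{for all }i.\]
\item $\Nsd(\mu)$ is the least $N$ for which we can write $\mu=\sum_{i=1}^{N}w_{i}\mu_{i}+\rho$, where $\rho$ is a positive measure, with
\[s(\mu_{i})\leq\epsilon\fnorm{B_{\mu_{i}}}\quad\text{for all }i,\qquad\Big\|\int xx^{T}\,d\rho(x)\Big\|_{\mathrm{F}}\leq\eta\fnorm{B_{\mu}}.\]
\end{enumerate}
\end{definition}

\begin{problem}\label{mainproblem}
How large can $N_{\gamma}(\mu)$ and $\Nsd(\mu)$ be? Under (\ref{lpl2}), are they bounded independently of the dimension?
\end{problem}

There is a reason to expect a positive answer. The first main theorem of \cite{BKT} states that
\begin{equation}\label{outlier}
\int\|x\|_{2}^{4}\,d\mu(x)=\sum_{i}\lambda_{i}(T_{\mu})\leq d\,\lambda_{1}(T_{\mu}),
\end{equation}
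and that if (\ref{lpl2}) holds with $p\geq4$, then
\begin{equation}\label{hs}
\fnorm{B_{\mu}}^{2}\leq\lambda_{1}(T_{\mu})\leq\Big(\sum_{i}\lambda_{i}(T_{\mu})^{2}\Big)^{1/2}\leq\beta^{4}\fnorm{B_{\mu}}^{2}.
\end{equation}
So at most $\beta^{8}/\gamma^{2}$ eigenvalues exceed $\gamma\lambda_{1}(T_{\mu})$, whatever the dimension. The difficulty is that a component can have a worse constant $\beta$ than $\mu$, so each split may create new large eigenvalues.

\begin{example}[Orthogonal subspaces]
Let $\mu=\frac1r\sum_{i=1}^{r}\mathcal{N}(0,P_{i})$, where the $P_{i}$ are mutually orthogonal projections of rank $d/r$. By the computations in \cite{BKT}, the $r$ largest eigenvalues of $T_{\mu}$ are equal, while each $\mathcal{N}(0,P_{i})$ has eigenvalue ratio at most $2r/(d+2r)$. Hence $N_{\gamma}(\mu)\leq r$ for large $d$. Here one round of splitting is enough.
\end{example}

\begin{example}[Coordinate vectors]
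Let $\mu$ be uniform on $\{\pm e_{1},\ldots,\pm e_{d}\}$, and suppose that $N=\lceil1/\gamma\rceil\leq d$. Give the $i$th component all the mass at $\pm e_{i}$, and a share $1/N$ of the mass at $\pm e_{j}$ for each $j>N$. This shows that $N_{\gamma}(\mu)\leq N$. For large $d$ these components are far from being single distributions, which is why we treat $\Nsd$ separately.
\end{example}

To our knowledge, Problem \ref{mainproblem} has not been considered before. The closest general decomposition theorems are the following.
\begin{enumerate}[(1)]
\item (Regularity lemmas) The nonzero eigenvalues of $T_{\mu}$ are those of the kernel $\inner{x}{y}^{2}$ on $L^{2}(\mu)$. Regularity lemmas \cite{FK,Szegedy,BCCZ} approximate a kernel by a step function with boundedly many steps. Their error is averaged over all blocks, and it does not control the diagonal blocks, which are our components. The stronger lemma for positive semidefinite kernels in \cite{BSV} requires a bounded diagonal. For isotropic $\mu$, the diagonal of $\inner{x}{y}^{2}/\fnorm{B_{\mu}}^{2}$ has mean at least $d$.
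\item (Low entropy decompositions) Eldan \cite{Eldan} writes a measure as a mixture whose average covariance is at most $\delta I$, with an entropy loss bounded by the trace of the covariance divided by $\delta$. For the law of $xx^{T}/\fnorm{B_{\mu}}$ with $\mu$ isotropic, this trace is at least $d-1$. An entropy of that size corresponds to exponentially many components.
\item (Rank one reweighting) Barak, Kothari and Steurer \cite{BKS} show that a matrix of rank $n$ has a principal submatrix of relative size $\exp(-\tilde O(\sqrt{n}))$ that is close to rank one in the Frobenius norm. This conclusion is stronger than a spectral gap. But here $n$ is of order $d^{2}$, so the bound is again exponential in $d$.
\end{enumerate}

\subsection{Main results}
Throughout the paper,
\[\kappa=\kappa(\gamma):=\frac{1-\gamma}{2\gamma}.\]
Our first main result shows that polynomially many components always suffice.

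\begin{theorem}\label{firstmain}
Let $0<\gamma<1$. There is a constant $C$, depending only on $\gamma$, such that for all $d\geq2$ and $\mu\in\mathcal{P}_{4}(\R^{d})$,
\[N_{\gamma}(\mu)\leq C\,d^{\kappa}(\log d)^{\kappa+2}.\]
\end{theorem}

Our second main result identifies exactly when the assumption (\ref{lpl2}) helps.

\begin{theorem}\label{secondmain}
Let $0<\gamma<1$.
\begin{enumerate}[(1)]
\item Suppose that $p\geq4$ and $\gamma\geq\frac{1}{p-1}$. If $\mu\in\mathcal{P}_{p}(\R^{d})$ satisfies (\ref{lpl2}), then $N_{\gamma}(\mu)\leq C$, where $C$ depends only on $p$ and $\beta$.
\item Suppose that $p\geq2$ and $\gamma<\frac{1}{p-1}$. There are $\beta,c,d_{0}>0$, depending only on $p$ and $\gamma$, with the following property. For every $d\geq d_{0}$, some finite mixture $\mu$ of centered normal distributions on $\R^{d}$ satisfies (\ref{lpl2}) and
\[N_{\gamma}(\mu)\geq c\,d^{\kappa}(\log d)^{-20\kappa-1}.\]
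\end{enumerate}
\end{theorem}

The case $p=2$ of part (2) shows that Theorem \ref{firstmain} is optimal up to logarithmic factors for every $\gamma$. Together, the two theorems give the following dichotomy.

\begin{corollary}\label{dichotomy}
Let $p\geq4$ and $0<\gamma<1$, and let $\beta$ be large enough in terms of $p$ and $\gamma$. Let $N(d)$ be the maximum of $N_{\gamma}(\mu)$ over all $\mu\in\mathcal{P}_{p}(\R^{d})$ satisfying (\ref{lpl2}). Then as $d\to\infty$,
\[N(d)=\begin{cases}O(1),&\gamma\geq\frac{1}{p-1},\\[2pt] d^{\frac{1-\gamma}{2\gamma}+o(1)},&\gamma<\frac{1}{p-1}.\end{cases}\]
\end{corollary}

\begin{remark}
At the threshold, the exponent jumps from $0$ to $\frac p2-1$. Under the $L^{8}$-$L^{2}$ assumption of \cite{BKT}, boundedly many components always achieve the ratio $\frac17$, while any smaller ratio can require more than $d^{3}$ components. In particular, the number of large eigenvalues of $T_{\mu}$ does not control the number of components.
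\end{remark}

Our third main result concerns the single distribution hypothesis itself.

\begin{theorem}\label{thirdmain}
Let $p\geq4$ and $0<\epsilon,\eta<1$.
\begin{enumerate}[(1)]
\item If $\mu\in\mathcal{P}_{p}(\R^{d})$ satisfies (\ref{lpl2}), then $\Nsd(\mu)\leq Cd^{1/\epsilon^{2}}$. If in addition $\epsilon^{2}>2^{2/p}-1$, then $\Nsd(\mu)\leq C$. Here $C$ depends only on $p,\beta,\epsilon,\eta$.
\item If $\epsilon^{2}<\frac{1}{2(p-1)}$, then the Gaussian mixtures constructed for Theorem \ref{secondmain}(2) with $\gamma=2\epsilon^{2}$ satisfy $\Nsd(\mu)\geq d^{1/(6\epsilon^{2})}$ for all sufficiently large $d$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine the critical $\epsilon$ exactly. Since $2^{2/p}-1<\frac{3}{2(p-1)}$, Theorem \ref{thirdmain} locates it within a factor of $\sqrt3$. For $p=8$ it lies between $0.26$ and $0.44$.
\end{remark}

\subsection{Where the constant $\frac{1}{p-1}$ comes from}
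To find a component, we maximize a weighted $L^{q}$ norm of $\inner{Ax}{x}$ over $\fnorm{A}=1$. The second variation shows that a reweighting of $\mu$ has eigenvalue ratio at most $\frac{1}{q-1}$. A direct use of (\ref{lpl2}) controls quadratic forms only for $q\leq p/2$. We reach $q=p$ by a change of density, and go slightly beyond $p$ by pigeonholing over scales.

For the lower bound, we construct covariance matrices $\Sigma_{u}$, indexed by a circle, whose inner products approximate the Riesz kernel $|u-v|^{-\alpha}$. The resulting mixture satisfies (\ref{lpl2}) when $\alpha<2/p$. By conformal invariance, no reweighting of this kernel has eigenvalue ratio below $\frac{\alpha}{2-\alpha}$, which equals $\frac{1}{p-1}$ at $\alpha=2/p$.

Several ingredients are borrowed. Frank and Lieb \cite{FL} prove the sharp Hardy--Littlewood--Sobolev inequality by combining a second variation, the center of mass argument of Hersch \cite{Hersch}, and an inequality for the Riesz kernel. Lemma \ref{circle} below consists of the last two of these on the circle; we include a proof for completeness. See \cite{Eddaoudi} for related eigenvalue inequalities on spheres. Polynomial reweightings and Frobenius norm increments are used in \cite{BKS}, and the halving argument in Section \ref{thirdsection} is the usual energy increment, as in \cite{FK}.

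\subsection{Notation}
We define $B_{\sigma}$ and $T_{\sigma}$ by the same formulas for finite positive measures $\sigma$, so both are additive in $\sigma$. The total mass of $\sigma$ is $|\sigma|$, the measure with density $h$ with respect to $\sigma$ is $h\sigma$, and $\sigma\leq\mu$ means that $\mu-\sigma$ is positive. Eigenvalues are listed in decreasing order. For $F\in\mathcal{H}$, the operator $F\otimes F$ maps $A$ to $\inner{A}{F}F$. We write $\preceq$ for the positive semidefinite order, $\one$ for indicator functions and $p'$ for the conjugate exponent of $p$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $d$ or $\mu$.

\subsection{Organization of the paper}
Sections \ref{firstsection}, \ref{secondsection} and \ref{thirdsection} contain the proofs of Theorems \ref{firstmain}, \ref{secondmain} and \ref{thirdmain}, respectively. Section \ref{future} lists questions that remain open.

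\section{Proof of the first main result}\label{firstsection}
We remove components from $\mu$ one at a time. Each has a slightly better gap than required, and the surplus
\[G_{\gamma}(\sigma):=\gamma\lambda_{1}(T_{\sigma})-\lambda_{2}(T_{\sigma})\]
is used to absorb what is left.

\begin{lemma}\label{absorb}
Suppose that $\mu=\sigma_{1}+\ldots+\sigma_{N}+\rho$ is a sum of positive measures, where $N\geq1$, $G_{\gamma}(\sigma_{i})>0$ for all $i$, and $\lambda_{1}(T_{\rho})\leq\sum_{i}G_{\gamma}(\sigma_{i})$. Then $N_{\gamma}(\mu)\leq N$.
\end{lemma}
\begin{proof}
Let $t_{i}=G_{\gamma}(\sigma_{i})/\sum_{j}G_{\gamma}(\sigma_{j})$. The measures $\sigma_{i}+t_{i}\rho$ add up to $\mu$. By Weyl's inequality,
\[\lambda_{2}(T_{\sigma_{i}+t_{i}\rho})\leq\lambda_{2}(T_{\sigma_{i}})+G_{\gamma}(\sigma_{i})=\gamma\lambda_{1}(T_{\sigma_{i}})\leq\gamma\lambda_{1}(T_{\sigma_{i}+t_{i}\rho}).\qedhere\]
\end{proof}

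\begin{lemma}\label{variation}
Let $m$ be a finite positive measure, $\Phi\in L^{2}(m;\mathcal{H})$, $q>2$ and $M\geq1$. Define $\Psi:\R\to\R$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(t)=\min(|t|,M)^{q-2}$. Let $A$ maximize $\int\Psi(\inner{A}{\Phi})\,dm$ over the unit sphere of $\mathcal{H}$, and put
\[f=\inner{A}{\Phi},\qquad\Lambda=\int f\Psi'(f)\,dm,\qquad S=\int\Psi''(f)\,\Phi\otimes\Phi\,dm.\]
Then $\int\Psi'(f)\Phi\,dm=\Lambda A$, and
\[\lambda_{2}(S)\leq\Lambda,\qquad\lambda_{1}(S)\geq(q-1)\int_{|f|\leq M}f\Psi'(f)\,dm.\]
\end{lemma}
\begin{proof}
Let $A_{1}\perp A$ be a unit vector and $f_{1}=\inner{A_{1}}{\Phi}$. Since $\Psi''$ is bounded and continuous, the function $t\mapsto\int\Psi(f\cos t+f_{1}\sin t)\,dm$ is twice differentiable. It has a maximum at $t=0$, so
\[\int\Psi'(f)f_{1}\,dm=0,\qquad\int\Psi''(f)f_{1}^{2}\,dm\leq\Lambda.\]
The first relation gives $\int\Psi'(f)\Phi\,dm=\Lambda A$. The second says that $\inner{SA_{1}}{A_{1}}\leq\Lambda$, so $\lambda_{2}(S)\leq\Lambda$ by the min-max principle. Finally, $\lambda_{1}(S)\geq\inner{SA}{A}=\int f^{2}\Psi''(f)\,dm$, and $t^{2}\Psi''(t)=|t|^{q}=(q-1)t\Psi'(t)$ for $|t|\leq M$.
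\end{proof}

\begin{proof}[Proof of Theorem \ref{firstmain}]
We may assume that $\mu\neq\delta_{0}$ and, after a dilation, that $\int\|x\|_{2}^{4}\,d\mu=1$. By (\ref{outlier}), $\lambda:=\lambda_{1}(T_{\mu})\geq1/d$. Let $\delta=\gamma/(4\log d)\leq\gamma/2$ and $q=1+\frac{1}{\gamma-\delta}$. Then
\begin{equation}\label{qbound}
0<\frac q2-1\leq\kappa+\frac{1}{4\gamma\log d}.
\end{equation}

Given $\rho\leq\mu$, apply Lemma \ref{variation} with $m=\|x\|_{2}^{4}\rho$, $\Phi(x)=xx^{T}/\|x\|_{2}^{2}$, $\Phi(0)=0$ and $M=1$. Since $|f|\leq1$, the measure $\sigma=|f|^{q-2}\rho$ satisfies $\sigma\leq\rho$, $T_{\sigma}=S$ and $\lambda_{2}(T_{\sigma})\leq(\gamma-\delta)\lambda_{1}(T_{\sigma})$. Hence
\begin{equation}\label{onepiece}
G_{\gamma}(\sigma)\geq\delta\lambda_{1}(T_{\sigma}),\qquad\lambda_{1}(T_{\sigma})\geq\int|f|^{q}\,dm\geq\lambda_{1}(T_{\rho})^{q/2}.
\end{equation}
For the last step, compare $A$ with a leading eigenvector of $T_{\rho}$ and use H\"older's inequality with $|m|\leq1$.

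Start from $\rho_{0}=\mu$. Let $\sigma_{n+1}$ be the measure obtained in this way from $\rho_{n}$, and let $\rho_{n+1}=\rho_{n}-\sigma_{n+1}$. Put $t_{n}=\sum_{i\leq n}\lambda_{1}(T_{\sigma_{i}})$, and stop as soon as $\lambda_{1}(T_{\rho_{n}})\leq\delta t_{n}$. At that point Lemma \ref{absorb} applies. At every earlier time $n$,
\[\lambda\leq t_{n}+\lambda_{1}(T_{\rho_{n}})\leq\frac2\delta\lambda_{1}(T_{\rho_{n}})\qquad\text{and}\qquad t_{n}<\frac\lambda\delta.\]
By (\ref{onepiece}) and the first inequality, each step increases $t_{n}$ by at least $(\delta\lambda/2)^{q/2}$. By the second, the number of steps is at most
\[1+\frac1\delta\Big(\frac2\delta\Big)^{q/2}\lambda^{1-q/2}\leq1+\frac1\delta\Big(\frac2\delta\Big)^{q/2}d^{q/2-1}.\]
By (\ref{qbound}), this is at most $Cd^{\kappa}(\log d)^{\kappa+2}$.
\end{proof}

\section{Proof of the second main result}\label{secondsection}
Part (1) of Theorem \ref{secondmain} is proved in Subsection \ref{uppersub}. For part (2), we study a kernel on the circle in Subsection \ref{circlesub}, realize it by a Gaussian mixture in Subsection \ref{mixturesub}, and compare the two in Subsection \ref{completesub}.

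We use two standard bounds for the integral operator with a symmetric kernel $K\geq0$ on a measure space. For $p\geq2$,
\begin{equation}\label{schur}
\|Kg\|_{p}\leq\sup_{x}\|K(x,\cdot)\|_{1}\,\|g\|_{p},\qquad\|Kg\|_{p}\leq\sup_{x}\|K(x,\cdot)\|_{p/2}\,\|g\|_{p'}.
\end{equation}
The first is Schur's test. The second follows by interpolating between the bounds $L^{1}\to L^{p/2}$ and $L^{(p/2)'}\to L^{\infty}$.

\subsection{Upper bound for $N_{\gamma}(\mu)$}\label{uppersub}
In this subsection, $p\geq4$ and $\mu\neq\delta_{0}$ satisfies (\ref{lpl2}). After a dilation, $\fnorm{B_{\mu}}=1$, so $1\leq\lambda_{1}(T_{\mu})\leq\beta^{4}$ by (\ref{hs}). Define
\[a(x)=1+\inner{B_{\mu}x}{x},\qquad\Phi(x)=\frac{xx^{T}}{a(x)},\qquad K(x,y)=\inner{\Phi(x)}{\Phi(y)}=\frac{\inner{x}{y}^{2}}{a(x)a(y)}.\]
For $\rho\leq\mu$, let $m_{\rho}=a^{2}\rho$. Then $T_{\rho}=\int\Phi\otimes\Phi\,dm_{\rho}$.

\begin{lemma}\label{density}
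We have $|m_{\mu}|\leq4\beta^{4}$. For all $x\in\R^{d}$ and $A\in\mathcal{H}$,
\[\int K(x,y)^{p/2}\,dm_{\mu}(y)\leq\beta^{p},\qquad\|\inner{A}{\Phi}\|_{L^{p}(m_{\mu})}\leq\beta\fnorm{A}.\]
\end{lemma}
\begin{proof}
The mass bound follows from $\int\inner{B_{\mu}x}{x}^{2}\,d\mu\leq\lambda_{1}(T_{\mu})\leq\beta^{4}$. Since $a(y)^{2-p/2}\leq1$, (\ref{lpl2}) gives
\[\int K(x,y)^{p/2}\,dm_{\mu}(y)\leq\frac{\int|\inner{x}{y}|^{p}\,d\mu(y)}{a(x)^{p/2}}\leq\beta^{p}\frac{\inner{B_{\mu}x}{x}^{p/2}}{a(x)^{p/2}}\leq\beta^{p}.\]
So by (\ref{schur}), every bounded function $g$ satisfies
\[\Big\|\int g\Phi\,dm_{\mu}\Big\|_{\mathrm{F}}^{2}=\int g\,Kg\,dm_{\mu}\leq\beta^{2}\|g\|_{L^{p'}(m_{\mu})}^{2}.\]
The last claim follows by duality.
\end{proof}

To have a positive surplus at $\gamma=\frac{1}{p-1}$, we need Lemma \ref{variation} with some $q>p$, which is outside the range of Lemma \ref{density}. We truncate at a scale where $K$ has little mass. The gain from $q>p$ then outweighs the loss from the truncation.

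\begin{prop}\label{extract}
For every $\eta>0$ there is $c(p,\beta,\eta)>0$ with the following property. If $\rho\leq\mu$ and $\lambda_{1}(T_{\rho})\geq\eta$, then some $\sigma\leq\rho$ satisfies $G_{1/(p-1)}(\sigma)\geq c(p,\beta,\eta)$.
\end{prop}
\begin{proof}
Let $n\geq3$ be an integer, to be fixed at the end. The constants $C,c$ depend on $p,\beta,\eta$ but not on $n$.

\emph{Step 1: choosing the scale.} By Lemma \ref{density}, $\iint K^{p/2}\,dm_{\rho}\,dm_{\rho}\leq C$. The intervals $(n^{2i-1},n^{2i+1}]$, $1\leq i\leq n$, are disjoint. So there is $M\in\{n,n^{2},\ldots,n^{n}\}$ such that the kernels
\[K_{0}=K\one(K\leq M^{2}/n),\quad K_{2}=K\one(K>M^{2}n),\quad K_{1}=K-K_{0}-K_{2}\]
satisfy $\iint K_{1}^{p/2}\,dm_{\rho}\,dm_{\rho}\leq C/n$. Define $\delta>0$ by $\beta^{2}\delta^{1-2/p}=\eta/2$. By Markov's inequality, there is a set $E$ with $m_{\rho}(E^{c})\leq\delta$ and
\begin{equation}\label{window}
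\int K_{1}(x,y)^{p/2}\,dm_{\rho}(y)\leq\frac Cn,\qquad x\in E.
\end{equation}
Let $m$ be the restriction of $m_{\rho}$ to $E$. From now on, norms and integral operators refer to $(E,m)$. Let $f_{0}=\inner{A_{0}}{\Phi}$, where $A_{0}$ is a unit leading eigenvector of $T_{\rho}$. H\"older's inequality and Lemma \ref{density} give $\int_{E^{c}}f_{0}^{2}\,dm_{\rho}\leq\eta/2$, so $\int f_{0}^{2}\,dm\geq\eta/2$.

\emph{Step 2: the maximizer.} Apply Lemma \ref{variation} with these $m,\Phi,M$ and with
\[q=p+\frac{1}{\log M}\in\Big[p+\frac{1}{n\log n},\,p+1\Big].\]
Let $t_{0}=\min(1,\sqrt\eta/(4\beta^{2}))$. Then $\int_{|f_{0}|\geq t_{0}}f_{0}^{2}\,dm\geq\eta/4$. The function $\Psi(t)/t^{2}=\int_{0}^{1}(1-r)\Psi''(rt)\,dr$ is nondecreasing in $|t|$, and $t\Psi'(t)\geq\Psi(t)$ by convexity. Therefore,
\begin{equation}\label{Lambdalower}
\Lambda\geq\int\Psi(f)\,dm\geq\int\Psi(f_{0})\,dm\geq\frac\eta4\cdot\frac{t_{0}^{q-2}}{q(q-1)}\geq c.
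\end{equation}

\emph{Step 3: the tail of the maximizer.} Let $g=\Psi'(f)$. Since $M^{q-p}=e$, we have $|g|\leq e|f|\min(|f|,M)^{p-2}$. Since $\|f\|_{p}\leq\beta$, it follows that
\[\|g\|_{p'}\leq C,\qquad\|g\|_{p}\leq CM^{p-2}.\]
The identity $\Lambda A=\int g\Phi\,dm$ gives $\Lambda f=K_{0}g+K_{1}g+K_{2}g$. By Lemma \ref{density},
\[\|K_{0}(x,\cdot)\|_{p}\leq\beta Mn^{-1/2},\qquad\|K_{2}(x,\cdot)\|_{1}\leq\beta^{p}(M^{2}n)^{1-p/2}.\]
Using H\"older's inequality for $K_{0}$, and (\ref{schur}) and (\ref{window}) for the other two terms, we get
\[\|K_{0}g\|_{\infty}\leq CMn^{-1/2},\qquad\|K_{1}g\|_{p}\leq Cn^{-2/p},\qquad\|K_{2}g\|_{p}\leq Cn^{1-p/2}\leq Cn^{-2/p}.\]
For large $n$, (\ref{Lambdalower}) gives $\|K_{0}g\|_{\infty}\leq\Lambda M/2$. Then $\Lambda|f|\leq2|K_{1}g|+2|K_{2}g|$ wherever $|f|>M$. Using (\ref{Lambdalower}) again,
\[\int_{|f|>M}f\Psi'(f)\,dm\leq e\int_{|f|>M}|f|^{p}\,dm\leq\frac{C\Lambda}{n^{2}}.\]

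\emph{Step 4: the gap.} By Lemma \ref{variation}, $\lambda_{2}(S)\leq\Lambda$ and
\[\lambda_{1}(S)\geq\Big(p-1+\frac{1}{n\log n}\Big)\Big(1-\frac{C}{n^{2}}\Big)\Lambda\geq\Big(p-1+\frac{1}{2n\log n}\Big)\Lambda,\]
once $n$ is large enough in terms of $p,\beta,\eta$. Fix such an $n$. The measure $\sigma=M^{2-q}\Psi''(f)\one_{E}\,\rho$ satisfies $\sigma\leq\rho$ and $T_{\sigma}=M^{2-q}S$. Since $M^{2-q}\geq n^{-n(p-1)}$,
\[G_{1/(p-1)}(\sigma)\geq\frac{n^{-n(p-1)}\Lambda}{2(p-1)n\log n},\]
and (\ref{Lambdalower}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{secondmain}(1)]
Since $N_{\gamma}$ is nonincreasing in $\gamma$, we may take $\gamma=\frac{1}{p-1}$. Let $c_{1}=c(p,\beta,1)$ and $c_{2}=c(p,\beta,c_{1})$. By Proposition \ref{extract}, we can remove from $\mu$ a measure $\sigma_{1}$ with $G_{\gamma}(\sigma_{1})\geq c_{1}$. Suppose that $\sigma_{1},\ldots,\sigma_{N}$ have been removed, leaving $\rho$. If Lemma \ref{absorb} does not apply, then $\lambda_{1}(T_{\rho})>\sum_{i}G_{\gamma}(\sigma_{i})\geq c_{1}$, so we can remove a further measure with surplus at least $c_{2}$. Since $\lambda_{1}(T_{\rho})\leq\beta^{4}$, Lemma \ref{absorb} applies after at most $2+\beta^{4}/c_{2}$ steps.
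\end{proof}

\subsection{A kernel on the circle}\label{circlesub}
Let $\T=\R/\mathbb{Z}$, with Lebesgue measure $du$, and let $|u|\in[0,\frac12]$ be the distance from $u$ to $0$. For $0<\alpha<1$ and a real measure $\xi$ on $\T$ with square integrable density, put
\[k(u)=(\sin\pi|u|)^{-\alpha},\qquad\En(\xi)=\iint k(u-v)\,d\xi(u)\,d\xi(v)=\sum_{n\in\mathbb{Z}}\hat k(n)|\hat\xi(n)|^{2}.\]

\begin{lemma}[cf.\ \cite{FL,Hersch}]\label{circle}
All the Fourier coefficients $\hat k(n)$ are positive. Moreover, let $\xi$ be as above and let $\zeta$ be a nonzero finite positive measure on $\T$ without atoms. Then there are continuous functions $y_{1},y_{2}:\T\to\R$ such that $y_{1}^{2}+y_{2}^{2}=1$, $\int y_{1}\,d\zeta=\int y_{2}\,d\zeta=0$ and
\begin{equation}\label{circleeq}
\En(y_{1}\xi)+\En(y_{2}\xi)\geq\frac{\alpha}{2-\alpha}\,\En(\xi).
\end{equation}
\end{lemma}
\begin{proof}
For $n\geq0$, the derivative of $(\sin\pi u)^{1-\alpha}\cos((2n+1)\pi u)$ has integral $0$ over $(0,1)$. This gives $(1-\alpha)(\hat k(n)+\hat k(n+1))=(2n+1)(\hat k(n)-\hat k(n+1))$, that is,
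\[\hat k(n+1)=\frac{2n+\alpha}{2n+2-\alpha}\,\hat k(n).\]
The fraction lies in $[\frac{\alpha}{2-\alpha},1)$. Since $\hat k$ is even and $\hat k(0)>0$, we get $\hat k(n)>0$ and $\hat k(n\pm1)\geq\frac{\alpha}{2-\alpha}\hat k(n)$ for all $n\in\mathbb{Z}$.

Identify $u$ with $z=e^{2\pi iu}$, so that the kernel is $2^{\alpha}|z-z'|^{-\alpha}$. For $|z_{0}|<1$, let
\[\varphi_{z_{0}}(z)=\frac{z-z_{0}}{1-\overline{z_{0}}z}.\]
We claim that (\ref{circleeq}) holds whenever $y_{1}+iy_{2}=\varphi_{z_{0}}$. For $z_{0}=0$, the left hand side equals
\[\iint\cos(2\pi(u-v))k(u-v)\,d\xi(u)\,d\xi(v)=\sum_{n}\frac{\hat k(n-1)+\hat k(n+1)}{2}|\hat\xi(n)|^{2},\]
and the claim follows. In general,
\[|\varphi_{z_{0}}(z)-\varphi_{z_{0}}(z')|=\chi(z)\chi(z')|z-z'|,\qquad\chi(z)=\frac{(1-|z_{0}|^{2})^{1/2}}{|1-\overline{z_{0}}z|}.\]
So the claim is the case $z_{0}=0$ applied to the pushforward of $\chi^{\alpha}\xi$ by $\varphi_{z_{0}}$.

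It remains to choose $z_{0}$. If $z_{0}$ tends to a point $z_{*}$ of the unit circle, then $\varphi_{z_{0}}(z)\to-z_{*}$ for all $z\neq z_{*}$. Since $\zeta$ has no atoms, the map $z_{0}\mapsto|\zeta|^{-1}\int\varphi_{z_{0}}\,d\zeta$ extends continuously to the closed disc and equals $-z_{0}$ on the boundary. It therefore vanishes at an interior point.
\end{proof}

For a nonzero measure $0\leq\omega\leq du$, let $\mathcal{K}_{\omega}$ be the operator on $L^{2}(\omega)$ with kernel $k(u-v)$. It is positive semidefinite by Lemma \ref{circle}. It is compact, since by (\ref{schur}) it is a norm limit of operators with bounded kernels.

\begin{prop}\label{nogap}
For every such $\omega$, we have $\lambda_{2}(\mathcal{K}_{\omega})\geq\frac{\alpha}{2-\alpha}\lambda_{1}(\mathcal{K}_{\omega})$.
\end{prop}
\begin{proof}
Let $f$ be a unit leading eigenfunction. Apply Lemma \ref{circle} with $\xi=f\omega$ and $\zeta=f^{2}\omega$. The functions $y_{1}f$ and $y_{2}f$ are orthogonal to $f$, and their squared norms add up to $1$. Hence $\lambda_{2}(\mathcal{K}_{\omega})\geq\En(y_{1}\xi)+\En(y_{2}\xi)$, while $\En(\xi)=\lambda_{1}(\mathcal{K}_{\omega})$.
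\end{proof}

\subsection{Construction of the Gaussian mixture}\label{mixturesub}
For the rest of this section, $p\geq2$ and $0<\gamma<\frac{1}{p-1}$. Constants depend only on $p$ and $\gamma$, and $d$ is large. Put $\ell=\log d$ and define $\alpha$ by
\begin{equation}\label{alphadef}
\frac{\alpha}{2-\alpha}=\gamma+\frac1\ell.
\end{equation}
As $d\to\infty$, $\alpha$ tends to $\frac{2\gamma}{1+\gamma}$, so it stays in a fixed compact subinterval of $(0,2/p)$. Let $J$ be the largest integer with $2^{J\alpha}\leq d\ell^{-20}$, and let $\theta=2^{-J(1-\alpha)}$. Then $J\leq C\ell$. Since $\kappa-C/\ell\leq\frac1\alpha-1\leq\kappa$,
\begin{equation}\label{theta}
d^{-\kappa}\leq\theta\leq Cd^{-\kappa}\ell^{20\kappa}.
\end{equation}
Let $\mathcal{D}_{j}$ be the partition of $\T$ into the dyadic arcs $[i2^{-j},(i+1)2^{-j})$.

\begin{prop}\label{realize}
There is a step function $u\mapsto\Sigma_{u}$ from $\T$ to $\mathcal{H}$, with $\Sigma_{u}\succeq\frac12I$ and $\mathrm{Tr}(\Sigma_{u})=d$, that has the following two properties. For all $u\neq v$,
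\begin{equation}\label{gram}
\Big|\frac1d\inner{\Sigma_{u}}{\Sigma_{v}}-k(u-v)\Big|\leq\big(C\ell^{-8}+\one(|u-v|\leq2^{-J})\big)\,k(u-v).
\end{equation}
For every finite positive measure $\xi$ on $\T$,
\begin{equation}\label{opbound}
\Big\|\int\Sigma_{u}\,d\xi(u)\Big\|_{\mathrm{op}}\leq C\sum_{j=1}^{J}j^{2}2^{j\alpha}\max_{D\in\mathcal{D}_{j}}\xi(D).
\end{equation}
\end{prop}
\begin{proof}
We approximate $k(u-v)$ by a weighted count of the arcs containing both $u$ and $v$, and then attach a random vector to each arc.

\emph{Step 1: the arcs.} On $(0,\frac12]$ we have $k''(r)=\pi^{2}\alpha(1+\alpha\cos^{2}\pi r)(\sin\pi r)^{-\alpha-2}$, with $k(\frac12)=1$ and $k'(\frac12)=0$. Let $H_{j}=(2^{-j-1},2^{-j}]$. By Taylor's formula, for $0<t\leq\frac12$,
\[k(t)=1+\sum_{j\geq1}k_{j}(t),\qquad k_{j}(t)=\int_{H_{j}}(r-t)_{+}k''(r)\,dr.\]
For $1\leq j\leq J$, put
\[b_{j}=2^{-j}\int_{H_{j}}k''(r)\,dr,\qquad n_{j}=\Big\lfloor\frac{\sqrt{d/b_{j}}}{4j^{2}}\Big\rfloor,\qquad\psi_{j}=\frac{\sqrt{db_{j}}}{n_{j}}.\]
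Then $c2^{j\alpha}\leq b_{j}\leq C2^{j\alpha}$, and so
\begin{equation}\label{parameters}
n_{j}\geq c\ell^{8},\qquad\psi_{j}\leq Cj^{2}2^{j\alpha},\qquad\frac{n_{j}^{2}\psi_{j}}{d}\leq\frac{1}{4j^{2}}.
\end{equation}
Divide $H_{j}$ into $n_{j}$ intervals on which $k''$ has equal integrals, and let $r_{j,1},\ldots,r_{j,n_{j}}$ be their right endpoints. Since $r\mapsto(r-t)_{+}$ is $1$-Lipschitz,
\[\Big|k_{j}(t)-\frac{2^{j}b_{j}}{n_{j}}\sum_{i}(r_{j,i}-t)_{+}\Big|\leq\frac{b_{j}}{n_{j}}.\]
Let $\mathcal{A}_{j}$ consist of the arcs $[u_{0},u_{0}+r_{j,i})$, where $1\leq i\leq n_{j}$ and $u_{0}\in\T$ is a multiple of $1/(2^{j}n_{j})$. The total number of arcs in $\mathcal{A}_{1},\ldots,\mathcal{A}_{J}$ is at most $d^{C}$, and each point lies in at most $n_{j}^{2}$ arcs of $\mathcal{A}_{j}$.

Let $\Gamma_{j}(u,v)$ be the number of arcs of $\mathcal{A}_{j}$ containing both $u$ and $v$, and let $t=|u-v|>0$. For $r\leq\frac12$, the points $u_{0}$ with $u,v\in[u_{0},u_{0}+r)$ form an arc of length $(r-t)_{+}$. So $\Gamma_{j}(u,v)$ differs from $2^{j}n_{j}\sum_{i}(r_{j,i}-t)_{+}$ by at most $n_{j}$. Thus $b_{j}n_{j}^{-2}\Gamma_{j}(u,v)$ differs from $k_{j}(t)$ by at most $2b_{j}/n_{j}$, and both vanish if $t>2^{-j}$. Also $\sum_{j:\,2^{-j}\geq t}2^{j\alpha}\leq Ck(t)$ and $\sum_{j>J}k_{j}(t)\leq\one(t\leq2^{-J})k(t)$. We conclude that
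\begin{equation}\label{arccount}
\Big|1+\sum_{j=1}^{J}\frac{b_{j}}{n_{j}^{2}}\Gamma_{j}(u,v)-k(t)\Big|\leq\big(C\ell^{-8}+\one(t\leq2^{-J})\big)k(t).
\end{equation}

\emph{Step 2: the matrices.} Attach to the arcs $Q$ independent random vectors $g_{Q}$, uniform on $\{-1,1\}^{d}$. For $Q\in\mathcal{A}_{j}$ let $w_{Q}(u)=\psi_{j}\one(u\in Q)$, and define
\[Z_{Q}=\frac{g_{Q}g_{Q}^{T}-I}{d},\qquad\Sigma_{u}=I+\sum_{Q}w_{Q}(u)Z_{Q}.\]
Since $\mathrm{Tr}(Z_{Q})=0$, we have $\mathrm{Tr}(\Sigma_{u})=d$. By (\ref{parameters}), $\Sigma_{u}\succeq(1-\sum_{j}\frac{1}{4j^{2}})I\succeq\frac12I$. Since $\fnorm{Z_{Q}}^{2}=1-\frac1d$,
\begin{gather*}
\frac1d\inner{\Sigma_{u}}{\Sigma_{v}}=1+\Big(1-\frac1d\Big)\sum_{j=1}^{J}\frac{b_{j}}{n_{j}^{2}}\Gamma_{j}(u,v)+Y(u,v),\\
Y(u,v):=\frac1d\sum_{Q\neq Q'}w_{Q}(u)w_{Q'}(v)\inner{Z_{Q}}{Z_{Q'}}.
\end{gather*}
The random variables $\inner{Z_{Q}}{Z_{Q'}}$, indexed by unordered pairs of distinct arcs, are orthogonal and have second moment at most $2/d^{2}$. Moreover, $\sum_{Q}w_{Q}(u)^{2}\leq d\sum_{j\leq J}b_{j}\leq Cd^{2}\ell^{-20}$. Hence $\|Y(u,v)\|_{L^{2}}\leq C\ell^{-20}$.

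A polynomial $Y$ of degree at most $4$ in independent uniform signs satisfies $\|Y\|_{L^{r}}\leq(r-1)^{2}\|Y\|_{L^{2}}$ for $r\geq2$ \cite[Theorem 9.21]{ODonnell}. There are at most $d^{C}$ distinct random variables $Y(u,v)$. Taking $r=\ell$, we get
\[\E\max_{u,v}|Y(u,v)|\leq d^{C/\ell}\,\ell^{2}\cdot C\ell^{-20}\leq C\ell^{-18}.\]
By Markov's inequality, (\ref{arccount}) and $k\geq1$, the estimate (\ref{gram}) holds with probability at least $\frac34$.

\emph{Step 3: the operator norms.} For $D\in\mathcal{D}_{j}$, let $W_{D}=\frac1d\sum g_{Q}g_{Q}^{T}$, where the sum is over the $n_{j}^{2}$ arcs of $\mathcal{A}_{j}$ with left endpoint in $D$. A $d\times n$ matrix of independent uniform signs has squared operator norm at most $C(d+n)$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.4.5]{Vershynin}. By (\ref{parameters}), $\sum_{j\leq J}\sum_{r\geq1}2^{jr}\cdot2e^{-rn_{j}^{2}}<\frac14$. So with probability at least $\frac34$,
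\[\Big\|\sum_{D\in\mathcal{S}}W_{D}\Big\|_{\mathrm{op}}\leq C\Big(1+\frac{n_{j}^{2}}{d}\#\mathcal{S}\Big)\qquad\text{for all }j\leq J\text{ and }\mathcal{S}\subset\mathcal{D}_{j}.\]
Fix an outcome for which this and (\ref{gram}) both hold. Integrating over level sets, we obtain for all numbers $t_{D}\geq0$ that
\[\Big\|\sum_{D\in\mathcal{D}_{j}}t_{D}W_{D}\Big\|_{\mathrm{op}}\leq C\Big(\max_{D}t_{D}+\frac{n_{j}^{2}}{d}\sum_{D}t_{D}\Big).\]
An arc of $\mathcal{A}_{j}$ starting in $D$ lies in $D\cup D^{+}$, where $D^{+}$ is the next arc of $\mathcal{D}_{j}$. Therefore
\[0\preceq\int\Sigma_{u}\,d\xi(u)\preceq|\xi|I+\sum_{j=1}^{J}\psi_{j}\sum_{D\in\mathcal{D}_{j}}\xi(D\cup D^{+})W_{D}.\]
By (\ref{parameters}), the right hand side has norm at most $C|\xi|+C\sum_{j}j^{2}2^{j\alpha}\max_{D\in\mathcal{D}_{j}}\xi(D)$. The term $C|\xi|$ is absorbed by the term $j=1$, and (\ref{opbound}) follows.
\end{proof}

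Let $U$ be uniform on $\T$ and, given $U$, let $X\sim\mathcal{N}(0,\Sigma_{U})$. Our measure is the law of $X$:
\[\mu=\int_{\T}\mathcal{N}(0,\Sigma_{u})\,du.\]
This is a finite mixture. Since $\mathrm{Tr}(B_{\mu})=d$, we have $\lambda_{1}(T_{\mu})\geq\fnorm{B_{\mu}}^{2}\geq d$.

\begin{lemma}\label{moments}
The measure $\mu$ satisfies (\ref{lpl2}) with $\beta$ depending only on $p$ and $\gamma$.
\end{lemma}
\begin{proof}
Let $v\in\R^{d}$ be a unit vector. If $h\geq0$ has norm at most $1$ in $L^{(p/2)'}(\T)$, then $\int_{D}h\,du\leq2^{-2j/p}$ for $D\in\mathcal{D}_{j}$. So by (\ref{opbound}),
\[\int\inner{\Sigma_{u}v}{v}h(u)\,du\leq C\sum_{j\geq1}j^{2}2^{j(\alpha-2/p)}\leq C.\]
By duality, $\int\inner{\Sigma_{u}v}{v}^{p/2}\,du\leq C$, and thus $\E|\inner{X}{v}|^{p}\leq C$. On the other hand, $\E\inner{X}{v}^{2}\geq\frac12$.
\end{proof}

\subsection{Completing the proof}\label{completesub}
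A component of $\mu$ may cut through the normal distributions in an arbitrary way, and we must show that this does not help. Let $\sigma=h\mu$ be nonzero, where $0\leq h\leq1$. Associate with it the measure
\[\omega(F)=\E\big[h(X)\one(U\in F)\big],\qquad F\subset\T.\]
Then $0\leq\omega\leq du$ and $|\omega|=|\sigma|$.

\begin{lemma}\label{fluctuation}
Let $A\in\mathcal{H}$ with $\fnorm{A}=1$, and let $R_{A}=\inner{A}{XX^{T}-\Sigma_{U}}$. Then, with $\tau=e^{-c\ell^{2}}$,
\begin{align}
\E\big[h(X)R_{A}^{2}\big]&\leq Cd\ell^{-11}\lambda_{1}(\mathcal{K}_{\omega})+\tau,\label{fluc2}\\
\E\big[h(X)|R_{A}|\big]&\leq C\big(d\ell^{-11}\En(\omega)\big)^{1/2}+\tau.\label{fluc1}
\end{align}
\end{lemma}
\begin{proof}
Taking $\xi=\delta_{u}$ in (\ref{opbound}) gives $\opnorm{\Sigma_{u}}\leq Cd\ell^{-18}$. So $\nu_{u}:=\fnorm{\Sigma_{u}^{1/2}A\Sigma_{u}^{1/2}}$ satisfies
\[\nu_{u}^{2}\leq Cd\ell^{-18}\inner{A^{2}}{\Sigma_{u}}\leq Cd^{2}.\]
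Given $U=u$, the variable $R_{A}$ has the law of $\sum_{i}t_{i}(g_{i}^{2}-1)$, where the $g_{i}$ are independent standard normal variables and $\sum_{i}t_{i}^{2}=\nu_{u}^{2}$. By Bernstein's inequality \cite[Theorem 2.8.2]{Vershynin}, its absolute value exceeds $t\nu_{u}$ with probability at most $2e^{-ct}$ for $t\geq1$. Hence the event $|R_{A}|>\ell^{2}\nu_{U}$ contributes at most $\tau$ to each of the two expectations. Outside this event,
\begin{equation}\label{goodevent}
R_{A}^{2}\leq Cd\ell^{-14}\inner{A^{2}}{\Sigma_{U}}.
\end{equation}

If $D\in\mathcal{D}_{j}$, then $k(u-v)\geq c2^{j\alpha}$ for $u,v\in D$. Testing $\mathcal{K}_{\omega}$ on $\one_{D}$ gives $2^{j\alpha}\omega(D)\leq C\lambda_{1}(\mathcal{K}_{\omega})$. Since $A^{2}$ is positive semidefinite with trace $1$, (\ref{opbound}) yields $\int\inner{A^{2}}{\Sigma_{u}}\,d\omega(u)\leq C\ell^{3}\lambda_{1}(\mathcal{K}_{\omega})$. With (\ref{goodevent}), this proves (\ref{fluc2}).

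Next, let $V(u)=\int k(u-v)\,d\omega(v)\geq|\omega|$ and $\xi=V^{-1}\omega$. On $D\in\mathcal{D}_{j}$ we have $V\geq c2^{j\alpha}\omega(D)$, so $\xi(D)\leq C2^{-j\alpha}$. By the Cauchy--Schwarz inequality and (\ref{opbound}),
\[\Big(\int\inner{A^{2}}{\Sigma_{u}}^{1/2}\,d\omega(u)\Big)^{2}\leq\int\inner{A^{2}}{\Sigma_{u}}\,d\xi(u)\cdot\int V\,d\omega\leq C\ell^{3}\En(\omega).\]
With (\ref{goodevent}), this proves (\ref{fluc1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{secondmain}(2)]
Let $\sigma$ and $\omega$ be as above. Put $\lambda=\lambda_{1}(\mathcal{K}_{\omega})$ and $\bar\lambda=\max(\lambda,\ell^{2}\theta)$. We first show that
\begin{equation}\label{compare}
\Big|\frac1d\lambda_{i}(T_{\sigma})-\lambda_{i}(\mathcal{K}_{\omega})\Big|\leq C\ell^{-2}\bar\lambda,\qquad i=1,2.
\end{equation}
Let $P$ be the law of $(U,X)$ multiplied by $h(x)$. Define $L_{1},L_{2}:\mathcal{H}\to L^{2}(P)$ by
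\[(L_{1}A)(u,x)=d^{-1/2}\inner{A}{xx^{T}},\qquad(L_{2}A)(u,x)=d^{-1/2}\inner{A}{\Sigma_{u}}.\]
Then $L_{1}^{*}L_{1}=T_{\sigma}/d$. The nonzero eigenvalues of $L_{2}^{*}L_{2}$ are those of the kernel $\inner{\Sigma_{u}}{\Sigma_{v}}/d$ on $L^{2}(\omega)$. By (\ref{gram}) and Schur's test, this kernel differs from $\mathcal{K}_{\omega}$ in operator norm by at most
\[C\ell^{-8}\lambda+\int_{|u|\leq2^{-J}}k(u)\,du\leq C\ell^{-8}\lambda+C\theta\leq C\ell^{-2}\bar\lambda.\]
In particular, $\opnorm{L_{2}}^{2}\leq C\bar\lambda$. By (\ref{fluc2}) and the lower bound in (\ref{theta}), $\opnorm{L_{1}-L_{2}}^{2}\leq C\ell^{-11}\bar\lambda$. Thus $\opnorm{L_{1}^{*}L_{1}-L_{2}^{*}L_{2}}\leq C\ell^{-2}\bar\lambda$, and (\ref{compare}) follows from Weyl's inequality.

Now suppose that $\lambda_{2}(T_{\sigma})\leq\gamma\lambda_{1}(T_{\sigma})$. By Proposition \ref{nogap}, (\ref{alphadef}) and (\ref{compare}),
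\[\Big(\gamma+\frac1\ell\Big)\lambda\leq\lambda_{2}(\mathcal{K}_{\omega})\leq\gamma\lambda+C\ell^{-2}\bar\lambda.\]
So $\lambda\leq C\bar\lambda/\ell$. For large $d$ this forces $\bar\lambda=\ell^{2}\theta$, and then (\ref{compare}) gives
\[\lambda_{1}(T_{\sigma})\leq Cd\ell\theta.\]
If $\mu$ is the sum of $N$ such measures $\sigma$, then $d\leq\lambda_{1}(T_{\mu})\leq CNd\ell\theta$. By (\ref{theta}), $N\geq cd^{\kappa}\ell^{-20\kappa-1}$. Together with Lemma \ref{moments}, this proves the theorem.
\end{proof}

\section{Proof of the third main result}\label{thirdsection}
\subsection{Upper bound for $\Nsd(\mu)$}
\begin{proof}[Proof of Theorem \ref{thirdmain}(1)]
Constants depend on $p,\beta,\epsilon,\eta$. We may assume that $\fnorm{B_{\mu}}=1$, so that $\mathrm{Tr}(B_{\mu})\leq\sqrt d$. By (\ref{hs}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{smallmass}
\fnorm{B_{\sigma}}\leq\beta^{2}|\sigma|^{1/2}\qquad\text{for all }\sigma\leq\mu.
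\end{equation}
Let $r=8\beta^{4}/\eta^{2}$ and $E=\{x:\inner{B_{\mu}x}{x}\leq r,\ \|x\|_{2}^{2}\leq r\sqrt d\}$. By Markov's inequality, $\mu(E^{c})\leq2/r$, so $\fnorm{B_{\one_{E^{c}}\mu}}\leq\eta/2$. Since $a\leq1+r$ on $E$, Lemma \ref{density} gives $\int_{E}|\inner{Ax}{x}|^{p}\,d\mu\leq C$ whenever $\fnorm{A}=1$. By H\"older's inequality and the definition of $E$,
\begin{equation}\label{growth}
\frac{\fnorm{B_{\sigma}}}{|\sigma|}\leq C\min\big(|\sigma|^{-1/p},\sqrt d\big)\qquad\text{for all nonzero }\sigma\leq\one_{E}\mu.
\end{equation}

Suppose that $\rho\leq\one_{E}\mu$ and $\fnorm{B_{\rho}}>\eta/2$. Then $|\rho|\geq c$ by (\ref{smallmass}). Put $\nu_{0}=\rho/|\rho|$. As long as $s(\nu_{i})>\epsilon\fnorm{B_{\nu_{i}}}$, write $\nu_{i}=\frac12\nu'+\frac12\nu''$ with probability measures satisfying $\frac12\fnorm{B_{\nu'}-B_{\nu''}}>\epsilon\fnorm{B_{\nu_{i}}}$. By the parallelogram law, one of the two, which we call $\nu_{i+1}$, satisfies
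\[\fnorm{B_{\nu_{i+1}}}^{2}\geq(1+\epsilon^{2})\fnorm{B_{\nu_{i}}}^{2}.\]
Since $2^{-i}|\rho|\nu_{i}\leq\rho$, (\ref{growth}) gives
\[(1+\epsilon^{2})^{i}\leq C\min(2^{2i/p},d).\]
So the halving stops, at an index $i$ with $2^{i}\leq(1+\epsilon^{2})^{i/\epsilon^{2}}\leq Cd^{1/\epsilon^{2}}$. If $1+\epsilon^{2}>2^{2/p}$, then in fact $2^{i}\leq C$.

We can therefore remove from $\rho$ a multiple of a single distribution whose mass is at least $cd^{-1/\epsilon^{2}}$, or at least $c$ in the second case. Start from $\rho=\one_{E}\mu$ and repeat until $\fnorm{B_{\rho}}\leq\eta/2$. The total mass removed is at most $1$, which bounds the number of steps. The remainder is $\rho+\one_{E^{c}}\mu$.
\end{proof}

\subsection{Lower bound for $\Nsd(\mu)$}
\begin{proof}[Proof of Theorem \ref{thirdmain}(2)]
We use the notation of Subsections \ref{mixturesub} and \ref{completesub}, with $\gamma=2\epsilon^{2}$. Let $\sigma=h\mu$ be nonzero, with $0\leq h\leq1$, and suppose that $\nu=\sigma/|\sigma|$ satisfies $s(\nu)\leq\epsilon\fnorm{B_{\nu}}$. For measurable $y:\T\to[-1,1]$, put
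\[B(y)=\E\big[h(X)y(U)XX^{T}\big],\qquad\bar\En=\max\big(\En(\omega),\,\ell^{2}\theta|\sigma|,\,\ell^{4}\tau^{2}\big).\]
Note that $B(1)=B_{\sigma}$ and $\En(y\omega)\leq\En(\omega)$. By (\ref{gram}) and (\ref{fluc1}), respectively,
\begin{gather*}
\bigg|\frac1d\Big\|\int y(u)\Sigma_{u}\,d\omega(u)\Big\|_{\mathrm{F}}^{2}-\En(y\omega)\bigg|\leq C\ell^{-8}\En(\omega)+C\theta|\sigma|\leq C\ell^{-2}\bar\En,\\
\frac{1}{\sqrt d}\Big\|B(y)-\int y(u)\Sigma_{u}\,d\omega(u)\Big\|_{\mathrm{F}}\leq C\ell^{-2}\bar\En^{1/2}.
\end{gather*}
Therefore,
\begin{equation}\label{energycompare}
\Big|\frac1d\fnorm{B(y)}^{2}-\En(y\omega)\Big|\leq C\ell^{-2}\bar\En.
\end{equation}

Let $y_{1},y_{2}$ be given by Lemma \ref{circle} with $\xi=\zeta=\omega$. The function $\tilde y_{i}(x)=\E[y_{i}(U)\mid X=x]$ takes values in $[-1,1]$, and $\int\tilde y_{i}\,d\sigma=\int y_{i}\,d\omega=0$. So $\nu$ is the equal weight mixture of the probability measures $(1\pm\tilde y_{i})\nu$. Since $B(y_{i})=\int\tilde y_{i}(x)xx^{T}\,d\sigma(x)$, it follows that $\fnorm{B(y_{i})}\leq\epsilon\fnorm{B(1)}$. By (\ref{circleeq}), (\ref{alphadef}) and (\ref{energycompare}),
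\[\Big(2\epsilon^{2}+\frac1\ell\Big)\En(\omega)\leq\En(y_{1}\omega)+\En(y_{2}\omega)\leq2\epsilon^{2}\En(\omega)+C\ell^{-2}\bar\En.\]
For large $d$ this forces $\En(\omega)<\bar\En$, and then (\ref{energycompare}) gives
\[\fnorm{B_{\sigma}}^{2}\leq Cd\big(\ell^{2}\theta|\sigma|+\ell^{4}\tau^{2}\big).\]

Now let $\mu=\sigma_{1}+\ldots+\sigma_{N}+\rho$ be a decomposition as in the definition of $\Nsd(\mu)$. Since $\fnorm{B_{\mu}}^{2}\geq d$ and $\sum_{i}|\sigma_{i}|\leq1$,
\[(1-\eta)^{2}d\leq\Big(\sum_{i}\fnorm{B_{\sigma_{i}}}\Big)^{2}\leq N\sum_{i}\fnorm{B_{\sigma_{i}}}^{2}\leq Cd\big(N\ell^{2}\theta+N^{2}\ell^{4}\tau^{2}\big).\]
As $\tau$ decays faster than any power of $d$, (\ref{theta}) yields $N\geq d^{\kappa-o(1)}$. Finally, $2\epsilon^{2}<\frac{1}{p-1}\leq\frac13$, so $\kappa=\frac{1-2\epsilon^{2}}{4\epsilon^{2}}>\frac{1}{6\epsilon^{2}}$.
\end{proof}

\section{Future directions}\label{future}
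\subsection{The exact threshold for single distributions}
For $p\geq4$, let $\epsilon_{p}$ be the infimum of those $\epsilon$ for which $\Nsd(\mu)$ is bounded independently of $d$ under (\ref{lpl2}), for every $\beta$ and $\eta$. Theorem \ref{thirdmain} gives
\[\frac{1}{2(p-1)}\leq\epsilon_{p}^{2}\leq2^{2/p}-1.\]
The lower bound uses the smooth functions $y_{1},y_{2}$ of Lemma \ref{circle}, whereas the best splits in the definition of $s$ come from sign functions. So we do not expect it to be sharp.
\begin{problem}
Determine $\epsilon_{p}$. Does $p\epsilon_{p}^{2}$ converge as $p\to\infty$?
\end{problem}

\subsection{Computing the decomposition}
The eigenvalues of $T_{\mu}$ are computable in polynomial time, but our decompositions use global maximizers of nonconcave functions, and we do not give an efficient algorithm. The proofs use maximality only through the first and second order conditions and a comparison with the leading eigenvector. This suggests that a local search started at that eigenvector may suffice. Also, at $\gamma=\frac{1}{p-1}$ the pigeonholing in Proposition \ref{extract} leads to a very poor dependence on $\beta$.
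\begin{problem}
For fixed $p\geq4$, is $N_{1/(p-1)}(\mu)$ bounded by a polynomial in $\beta$ under (\ref{lpl2})?
\end{problem}

\end{document}
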